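# Towards the Speed Limit of Gradient-Only Learning to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) replaces a hand-designed update rule by a trained network. To improve out-of-distribution (OOD) robustness, Song et al. hide the optimization variable from the network and show it only recent gradients. We ask how fast a model that reads the last $T$ gradients can be. We consider all time-invariant Lipschitz models, including those with a recurrent state of fixed size, on $L$-smooth convex problems in high dimension. The guarantee must hold for every initial recurrent state and every small initial gradient buffer. We prove that, for large $K$, the optimal worst-case error after $K$ iterations from distance $R$ is $\Theta(LR^2/(TK))$. For $T\le3$ it is
$$(1+o(1))\,\frac{LR^2}{4(T+1)K},$$
and this constant is also sharp as $T\to\infty$. The lower bound does not depend on the Lipschitz constant, and it holds even for models trained for the horizon $K$. A gated Fejér filter with no trained parameters gives the upper bound.

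## 1. Introduction

L2O trains an update rule on sample problems and then applies it to new ones. Liu et al. [2] derive a structured rule whose network reads the variable, the gradient and past variables. Song et al. [1] bound OOD deterioration by the shift in these inputs. They therefore delete the variable and describe the history by finitely many gradients. Their bounds assume that the trained model equals gradient descent in distribution, so they do not say how much a gradient-only model could gain over it.

Several works limit the speed of methods with little memory. Drori and Teboulle [3] show that gradient descent with step $1/L$ has worst-case error exactly $LR^2/(4K+2)$. Arjevani and Shamir [4] rule out acceleration for linear methods with time-invariant, oblivious coefficients. Altschuler and Parrilo [5] accelerate gradient descent by a prescribed step schedule, and Ma and Chen [6] and Jeong and Hong [7] bound what such schedules can do. Kuruzov et al. [8] find slow trajectories for subspace minimization with certain memories. Closest in technique, Lessard et al. [9] and Goujaud et al. [10] construct cycles for the heavy-ball method. Kharitenko and Scherer [11] construct destabilizing nonlinearities for linear systems that fail a multiplier test.

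These results need coefficients that are fixed in advance or chosen by a known rule. A network can react to any proposed hard trajectory by changing its coefficients. Linearizing it at zero gradient does not help, because a model trained for $K$ iterations may never reach its linear regime.

We resolve this by constructing the hard trajectory and the network's reaction together. Our contributions are:

1. We show that, in high dimension, every model can be made to act as one linear filter along an entire trajectory on which it is slow.
2. We prove the lower bound $LR^2/(4h_TK+4)$, where $h_T$ is the largest gain of a length-$T$ filter that has a stability certificate.
3. We prove that $T+1\le h_T\le2T$, that $h_T=T+1$ for $T\in\{1,2,3,5\}$, and that $h_T/T\to1$. The exact cases include the window lengths formulated in [1].
4. We give a model with error at most $(1+o(1))LR^2/(4(T+1)K)$ for every $T$.

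Section 2 defines the problem and Section 3 introduces filters. Sections 4 and 5 give the lower and upper bounds. Section 6 states what remains open, and Section 7 contains all proofs.

*Notations:* We write $g_k=\nabla f(x_k)$, $f^*=\min f$ and $N=T+1$. Vectors carry the Euclidean norm and matrices the Frobenius norm.

## 2. Definitions

### 2.1 Optimizee

The objective $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient. It has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We rescale so that $L=R=1$. Errors are thus in units of $LR^2$, and gradients in units of $LR$.

### 2.2 Optimizer (L2O Model)

Let $G_k=[g_k,\dots,g_{k-T+1}]\in\mathbb R^{n\times T}$. A **$(T,C,\ell)$-model** is a pair of $C$-Lipschitz maps $d,u$ with $d(0,a)=0$, iterated as
$$x_{k+1}=x_k-d(G_k,a_k),\qquad a_{k+1}=u(G_k,a_k)\in[-1,1]^\ell. \tag{1}$$

For $\ell=0$, this contains the bounded-Jacobian class $\mathcal D_C$ of [1] with gradient-only features, its fixed-point condition, and weights shared across iterations. It also contains clipped, smoothly normalized and smoothed sign updates. The step need not lie in the span of the gradients. The state $a_k$ allows recurrent controllers for step sizes or mixing weights.

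### 2.3 OOD Problem

An **instance** for horizon $K$ consists of:

- an objective and initial point as in Section 2.1;
- an initial state $a_0$;
- initial buffer entries $g_{-1},\dots,g_{1-T}$ of norm at most $K^{-1/2}$.

Gradients of this size can be left over from a previous problem solved to accuracy $1/(2K)$. Taking the worst case over the initial memory is customary for multistep methods [9, 10]. For $T=1$ and $\ell=0$ there is no initial memory.

The optimal high-dimensional error is
$$\mathcal E_T(K)=\inf_{C,\ell}\ \liminf_{n\to\infty}\ \inf_{(T,C,\ell)\text{-models}}\ \sup_{\text{instances}}\ \big[f(x_K)-f^*\big].$$
The model, its Lipschitz constant and its state size may all depend on $K$.

## 3. Virtual Filter and Stalling Trajectory

### 3.1 Virtual Filter

A **filter** $c=(c_0,\dots,c_{T-1})$ is the linear model $d(G)=Gc$. Its **gain** is $h=\sum_jc_j$. A rotation-equivariant model agrees, at each input, with a bounded filter.

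**Lemma 1.** *Let $d:\mathbb R^{D\times T}\to\mathbb R^D$ be $C$-Lipschitz, with $d(OG)=Od(G)$ for every orthogonal $O$. For every $G$ there is a filter $c$ with $\|c\|\le C$ and $d(G)=Gc$.*

*Proof.* Section 7.1. ∎

We will apply Lemma 1 to a rotational average of the model. The model itself need not be equivariant.

### 3.2 Stalling Trajectory

Let $\xi_{1-T},\dots,\xi_K$ be unit vectors whose Gram matrix is Toeplitz. Put $y_0=0$ and $y_{k+1}=y_k-\sum_jc_j\xi_{k-j}$. We say that these vectors **stall** $c$ if
$$\langle\xi_j,y_k-y_j\rangle+\tfrac12\|\xi_k-\xi_j\|^2\le0\qquad(0\le j,k\le K). \tag{2}$$
These are the smooth convex interpolation inequalities [12] for a trajectory on which the objective stays constant.

Associate with $c$ the polynomial
$$Q(w)=1-w+\sum_{j=0}^{T-1}c_jw^{j+1},\qquad Q(0)=1,\quad Q(1)=h.$$
Call $c$ **certified** if there is a finitely supported probability vector $(\pi_m)_{m\in\mathbb Z\setminus\{0\}}$ with $\pi_1>0$ such that
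$$\operatorname{Re}\Big[\frac{M(w)}{1-w}\,Q(w)\Big]>0\quad\text{for all }|w|=1,\qquad M(w)=1-\sum_m\pi_mw^m. \tag{3}$$
Here $M/(1-w)$ is a Laurent polynomial, and $M$ is an O'Shea–Zames–Falb multiplier [9, 11]. Let $h_T$ be the supremum of the gains of certified filters.

**Lemma 2.** *For every $K$, every filter with gain greater than $h_T$ can be stalled.*

*Proof.* Section 7.2. ∎

Lemma 2 is a finite-horizon form of the known duality between multipliers and non-convergent trajectories [11]. It concerns linear filters only.

## 4. White-Box Analysis of the Speed Limit

### 4.1 Nonlinear Models

**Theorem 1.** *Fix $T,K,C,\ell$ and $\tau>h_T$. For all sufficiently large $n$, every $(T,C,\ell)$-model on $\mathbb R^n$ has an instance with*
$$\min_{0\le k\le K}f(x_k)-f^*\ \ge\ \frac1{4(\tau K+1)}.$$

*Proof.* Section 7.3. ∎

The hard objective is a long, gently sloping valley. When the model uses a small gain, it moves slowly along the valley. When it uses a large gain, we add a stalling oscillation across the valley. That oscillation changes the model's input, and hence its filter. Kakutani's theorem gives an oscillation and a filter that are consistent with each other. Letting the amplitude respond to instability resembles the modeling of the edge of stability in [13].

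### 4.2 The Largest Certified Gain

**Theorem 2.** *For every $T\ge1$ we have $T+1\le h_T\le2T$. Moreover:*

1. *$h_T=T+1$ for $T\in\{1,2,3,5\}$;*
2. *$h_T\le T\,(1+O(1/\log T))$ as $T\to\infty$.*

*Proof.* Section 7.4. ∎

For the single multiplier $M=1-w$, the value $T+1$ is Fejér's bound for nonnegative trigonometric polynomials [14]. Theorem 2 controls all multipliers at once.

**Corollary 1.** *For all $T$ and $K$, $\mathcal E_T(K)\ge1/(8TK+4)$. In particular, Nesterov's error $O(1/K^2)$ requires $T=\Omega(K)$.*

*Proof.* Let $\tau\downarrow h_T$ in Theorem 1 and use $h_T\le2T$. ∎

## 5. A Gradient-Only Model at the Speed Limit

Fejér's bound suggests triangular weights, which also arise in delayed feedback control [15]. Applied to large early gradients, these weights can throw the iterate far from the minimizer. We therefore switch them on only for small gradients.

Fix $\theta,\delta\in(0,1)$ and put $\eta=(1-\theta)/(4T)$. Choose a smooth gate $\rho:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|s\rho'(s)|\le\eta$. The **gated Fejér model** is
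$$x_{k+1}=x_k-g_k-\sum_{j=1}^Tq_j\,\rho(\|g_{k+1-j}\|)^2\,g_{k+1-j},\qquad q_j=2\theta\Big(1-\frac j{T+1}\Big). \tag{4}$$
It has no recurrent state, and its Lipschitz constant is bounded in terms of $T$ alone.

**Theorem 3.** *For every $T$ and $0<\tau<T+1$, there are $\theta,\delta,K_0$ such that model (4) satisfies*
$$f(x_K)-f^*\le\frac1{4\tau K}\qquad(K\ge K_0).$$
*This holds in every dimension, for every objective in Section 2.1, and for all initial buffer entries of norm at most $1$.*

*Proof.* Section 7.5. ∎

**Corollary 2.** *For every $T$,*
$$\frac1{4h_T}\le\liminf_{K\to\infty}K\mathcal E_T(K)\le\limsup_{K\to\infty}K\mathcal E_T(K)\le\frac1{4(T+1)}.$$
*The two ends coincide for $T\in\{1,2,3,5\}$. Their ratio is always below $2$ and tends to $1$ as $T\to\infty$.*

*Proof.* Combine Theorems 1–3. ∎

Thus the best models that read one, two or three gradients are asymptotically two, three or four times as fast as gradient descent with step $1/L$.

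## 6. Conclusion

In the worst case, each remembered gradient adds about one multiple of the speed of gradient descent, whatever network processes it. The result has three limits.

First, the exact constant is open for $T=4$ and for fixed $T\ge6$. We conjecture that $h_T=T+1$ always.

Second, the lower bound chooses the initial memory. For the recurrent state this is necessary, since a prescribed state can count iterations and run the schedule of [5]. For $T\ge2$, we prove no lower bound for a buffer that starts at exactly zero.

Third, $C$ and $\ell$ stay fixed as the dimension grows, and our dimension threshold is not explicit. The implementation in [1] keeps an LSTM state for every coordinate, so it falls outside Theorem 1.

## References

[1] Q. Song, W. Lin, J. Wang, H. Xu. Towards robust learning to optimize with theoretical guarantees. CVPR, 2024. arXiv:2506.14263.

[2] J. Liu, X. Chen, Z. Wang, W. Yin, H. Cai. Towards constituting mathematical structures for learning to optimize. ICML, 2023.

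[3] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.

[4] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.

[5] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program., 2025.

[6] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[7] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[8] I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.

[9] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[10] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

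[11] A. Kharitenko, C. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. Preprint, 2022.

[12] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[13] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[14] L. Fejér. Über trigonometrische Polynome. J. Reine Angew. Math., 1916.

[15] D. Dmitrishin, A. Khamitova. Methods of harmonic analysis in nonlinear dynamics. C. R. Math., 2013.

[16] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.

[17] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[18] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim., 2017.

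---

# Supplementary Material

## 7. Proofs

### 7.1 Proof of Lemma 1

For a unit vector $v$, let $O=I-2vv^\top$. Then
$$2|\langle v,d(G)\rangle|=\|d(OG)-d(G)\|\le C\|OG-G\|=2C\|G^\top v\|.$$
The support function of the compact convex set $\{Gc:\|c\|\le C\}$ is $v\mapsto C\|G^\top v\|$. Hence that set contains $d(G)$. ∎

### 7.2 Proof of Lemma 2

For a probability measure $\nu$ on $[0,\pi]$, choose unit vectors with
$$\langle\xi_j,\xi_k\rangle=\int\cos((j-k)t)\,d\nu(t).$$
Write $Q(w)=\sum_iQ_iw^i$ and $p_k=y_k-\xi_k$. Then $p_k-p_{k-1}=-\sum_iQ_i\xi_{k-i}$. By telescoping, the left side of (2) equals
$$\langle\xi_j,p_k-p_j\rangle=\int\Delta_{j-k}\,d\nu,\qquad \Delta_m(t)=\operatorname{Re}\Big[\frac{1-w^m}{1-w}Q(w)\Big]_{w=e^{it}}.$$

As $\nu$ varies, the vectors $(\int\Delta_m\,d\nu)_{0<|m|\le K}$ form a compact convex set. If $c$ cannot be stalled, this set misses the nonpositive orthant. Strict separation then gives a probability vector with $\sum_m\pi_m\Delta_m>0$ on $[0,\pi]$. The inequality survives moving a little mass to $m=1$. By conjugate symmetry, (3) holds, so the gain is at most $h_T$. ∎

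### 7.3 Proof of Theorem 1

Suppose that models $(d_n,u_n)$ violate the claim along a sequence $n\to\infty$. Set $D=K+T+1$.

**Step 1: An equivariant limit.** Let $U\in\mathbb R^{n\times D}$ be a uniformly random linear isometry. For $G\in\mathbb R^{D\times T}$, define
$$\bar d_n(G,a)=\mathbb E\,U^\top d_n(UG,a),\qquad \bar u_n(G,a)=\mathbb E\,u_n(UG,a).$$
These maps are $C$-Lipschitz, $\bar d_n(0,a)=0$, and $\bar u_n$ takes values in $[-1,1]^\ell$. By Arzelà–Ascoli, we may pass to a subsequence converging to a pair $(\bar d,\bar u)$. Since $UO$ has the same law as $U$ for orthogonal $O$,
$$\bar d(OG,a)=O\bar d(G,a),\qquad \bar u(OG,a)=\bar u(G,a). \tag{5}$$

A $1$-Lipschitz function of a Haar matrix in $SO(n)$ has variance $O(1/n)$ [16, Ch. 5]. For fixed $(G,a)$, both integrands above are Lipschitz in $U$, with constants independent of $n$. Therefore, in probability,
$$U^\top d_n(UG,a)\to\bar d(G,a),\qquad u_n(UG,a)\to\bar u(G,a). \tag{6}$$

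**Step 2: Candidate trajectories.** Choose $h_T<h'<h''<\tau$ and set $\theta=h_T/h'<1$. Choose $\gamma,s_0>0$ with
$$\frac1{2(\tau K+1)}<\gamma^2<\frac1{2(h''K+1)},\qquad s_0^2=(2Kh''+1)\gamma^2.$$
Then $s_0^2+\gamma^2<1$. For a gain $h$, define a slope and an amplitude by
$$\sigma(h)=\frac{s_0}{2K\max(h,h'')+1},\qquad \lambda(h)=\gamma\min\Big\{1,\frac{(h-h')_+}{h''-h'}\Big\}.$$

Let $\mathcal T$ be the compact convex set of positive semidefinite Toeplitz matrices with unit diagonal, indexed by $1-T,\dots,K$. Given a filter $c$ of gain $h$ and $\Gamma\in\mathcal T$, let $\xi_k$ be the columns of $\Gamma^{1/2}$. Put
$$g_k=\big(\sigma(h),\ \lambda(h)\xi_k\big)\in\mathbb R^D.$$
These vectors depend continuously on $(c,\Gamma)$, and $\|g_k\|^2\le2\gamma^2\le1/K$. Their windows $G_0,\dots,G_K$ all have the same Gram matrix.

**Step 3: A fixed point.** On $\{\|c\|\le C\}\times[-1,1]^\ell\times\mathcal T$, map $(c,a,\Gamma)$ to the set of all $(c',a',\Gamma')$ in the same domain such that:

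- $G_0c'=\bar d(G_0,a)$;
- $a'=\bar u(G_0,a)$;
- the inequalities (2) for the filter $\theta c$ and the Gram matrix $\Gamma'$ hold after multiplication by $\lambda(h)$.

Each condition is continuous in all variables and affine in the primed ones. The map thus has a closed graph and convex values.

The first condition is solvable by Lemma 1 and (5). The third is vacuous when $\lambda(h)=0$. Otherwise $\theta h>h_T$, and it is solvable by Lemma 2.

Kakutani's theorem gives a fixed point $(c,a,\Gamma)$. Each $G_k$ is an orthogonal image of $G_0$, so (5) yields
$$\bar d(G_k,a)=G_kc,\qquad \bar u(G_k,a)=a\qquad(0\le k\le K). \tag{7}$$
Write $\sigma=\sigma(h)$ and $\lambda=\lambda(h)$. Define $x_0=(s_0,0)$ and $x_{k+1}=x_k-G_kc$. Then $x_k=(s_0-kh\sigma,\ \lambda y_k)$, where $y_k$ is the sequence of Section 3.2 for $c$.

**Step 4: The objective.** We construct $f(s,v)=f_1(s)+f_2(v)$ with minimum $0$ and with gradient $g_k$ on a neighborhood of each $x_k$.

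Let $f_1$ be the Huber function, equal to $s^2/2$ for $|s|\le\sigma$ and to $\sigma|s|-\sigma^2/2$ otherwise. For $0\le k\le K$,
$$s_0-kh\sigma\ge(K\max(h,h'')+1)\,\sigma>\sigma.$$
So $f_1'=\sigma$ near these points. If $h\le h''$, their values are at least $(Kh''+\tfrac12)\sigma^2=\gamma^2/2$.

If $\lambda=0$, take $f_2=0$. Otherwise put $p_k=\lambda(y_k-\xi_k)$. Condition (2) for $\theta c$ gives
$$\lambda\langle\xi_j,p_k-p_j\rangle\le-\tfrac12\lambda^2(\theta^{-1}-1)\|\xi_j-\xi_k\|^2. \tag{8}$$
For small $\varepsilon>0$, define
$$\phi(p)=\max\Big\{0,\ \max_{0\le j\le K}\big[\varepsilon+\lambda\langle\xi_j,p-p_j\rangle\big]\Big\},\qquad f_2(v)=\min_p\Big[\phi(p)+\tfrac12\|v-p\|^2\Big].$$
As a Moreau envelope, $f_2$ is convex and $1$-smooth.

If $\xi_j=\xi_k$, then (8) in both orders shows that pieces $j$ and $k$ coincide. Every other piece is strictly below piece $k$ at $p_k$. Thus $\phi$ is affine near $p_k$, with gradient $\lambda\xi_k$. It follows that $\nabla f_2=\lambda\xi_k$ near $\lambda y_k$, and that $f_2(\lambda y_k)=\varepsilon+\lambda^2/2$. If $h\ge h''$, this value exceeds $\gamma^2/2$.

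For small $\varepsilon$, both $\phi$ and $f_2$ vanish at $p_0-(\varepsilon/\lambda)\xi_0$. Hence $f$ has a minimizer at squared distance $s_0^2+(\lambda+\varepsilon/\lambda)^2<1$ from $x_0$. When $\lambda=0$, the distance is $s_0<1$. In every case $f(x_k)\ge\gamma^2/2$ for all $k\le K$.

**Step 5: Return to the original models.** By (6) and (7), there are isometries $U_n$ such that, for every $k<K$,
$$U_n^\top d_n(U_nG_k,a)\to G_kc,\qquad u_n(U_nG_k,a)\to a.$$
Run the $n$-th model on $x\mapsto f(U_n^\top x)$ from $U_nx_0$, with state $a$ and buffer $U_ng_{-1},\dots,U_ng_{1-T}$. This is a valid instance.

By induction on $k$, the state converges to $a$, the projected iterate converges to $x_k$, and the gradient equals $U_ng_k$ exactly for large $n$. The first two claims use the Lipschitz property in the state. The third uses the local constancy of $\nabla f$.

All errors up to time $K$ therefore have limits at least $\gamma^2/2>1/(4(\tau K+1))$. This contradicts the choice of the models. ∎

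### 7.4 Proof of Theorem 2

For $Q=1+\sum_{j=1}^Tq_jw^j$ with the weights of (4), we have on the unit circle
$$\operatorname{Re}Q=1-\theta+\frac\theta N|1+w+\dots+w^T|^2>0.$$
So $M=1-w$ certifies the gain $1+\theta T$. Letting $\theta\uparrow1$ gives $h_T\ge T+1$.

Now let $Q$ satisfy (3) with $h>0$.

**Phase bound.** For $0<t\le\pi$ we have $\operatorname{Re}M(e^{it})>0$. Let $\mu(t)\in(-\pi/2,\pi/2)$ be the argument of $M(e^{it})$. Let $\alpha(t)$ be the continuous argument of $Q(e^{it})$ with $\alpha(0)=0$.

The function $\mu+\pi/2-t/2$ is a continuous argument of $M/(1-w)$. It tends to $0$ as $t\downarrow0$, because (3) makes $M/(1-w)$ positive at $w=1$. Hence (3) gives $|\alpha+\mu+\pi/2-t/2|<\pi/2$. In particular,
$$\alpha(t)<t/2-\mu(t)<t/2+\pi/2. \tag{9}$$
At $t=\pi$ we have $\mu=0$, so $|\alpha(\pi)|<\pi/2$. Since $Q(-1)$ is real, $\alpha(\pi)=0$. By the argument principle, $Q$ has no zero in the closed unit disc.

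**Comparison of zeros.** Put
$$\Theta(w)=\frac{w^NQ(1/w)}{Q(w)},\qquad S(w)=Q(w)(1+\Theta(w)).$$
Then $S$ is a real monic polynomial of degree $N$, and $S(1)=2h$. The function $\Theta$ is a Blaschke product of degree $N$. Thus $\Theta(e^{it})=e^{2i\beta(t)}$, where $\beta=Nt/2-\alpha$ increases from $0$ to $N\pi/2$ on $[0,\pi]$.

All zeros of $S$ therefore lie on the unit circle. The $j$-th positive angle $t_j$ satisfies $\beta(t_j)=\pi j-\pi/2$. By (9), $\beta(t)>Tt/2-\pi/2$, so $t_j\le2\pi j/T$ for $j<T/2$.

Compare $S$ with
$$S_0(w)=(1+w)^2(1+w+\dots+w^{T-1}).$$
Its zeros are $e^{\pm2\pi ij/T}$ for $1\le j<T/2$, and all the others equal $-1$. So the zeros of $S$ can be matched to those of $S_0$, each being at least as close to $1$ as its partner. Multiplying distances gives $2h\le S_0(1)=4T$.

**Exact cases.** Let $t=2\pi/b$ for an integer $b\ge2$. Every nonzero $1-e^{imt}$ has argument in $[t/2-\pi/2,\pi/2)$. Hence $\mu(t)\ge t/2-\pi/2$, and (9) gives $\alpha(t)<\pi/2$.

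For $N\in\{2,3,4,6\}$, every positive integer $j<N/2$ divides $N$. Taking $b=N/j$ gives $t_j\le2\pi j/N$. The same comparison with $(1+w)(1+w+\dots+w^T)$ now gives $2h\le2N$.

**Large $T$.** We may assume $h\ge T\ge16$. For $0<r<1$ and $|\zeta|=1$, the ratio $|1-\zeta|/|r-\zeta|$ increases with $|1-\zeta|$. The matching with $S_0$ therefore gives
$$2h\le S(r)\frac{S_0(1)}{S_0(r)}=Q(r)\,(1+\Theta(r))\,\frac{4T(1-r)}{(1+r)^2(1-r^T)}. \tag{10}$$
We bound $Q(r)$ and $\Theta(r)$ separately.

Define the nonnegative kernel
$$k_r(t)=2\sum_{m\ge1}r^m\sin mt=\frac{2r\sin t}{|1-re^{it}|^2}\qquad(0\le t\le\pi).$$
Expanding $\log Q$ in a power series gives
$$\log Q(r)=\frac1\pi\int_0^\pi\alpha\,k_r\,dt. \tag{11}$$
Likewise, $\frac1\pi\int_0^\pi\frac t2k_r\,dt=\log(1+r)$.

Let $X_j$ be the random walk from $0$ with increment law $(\pi_m)$, and let $J$ be the first time it is positive. For $0<z<1$, the Spitzer–Baxter identity [17, XVIII.3] states
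$$\sum_{j\ge1}\frac{z^j}j\,\mathbb E[r^{X_j};X_j>0]=-\log\big(1-\mathbb E[z^Jr^{X_J};J<\infty]\big).$$
Since $X_J\ge1$, this is at most $-\log(1-r)$. Also,
$$-\arg\Big(1-z\sum_m\pi_me^{imt}\Big)=\sum_{j\ge1}\frac{z^j}j\,\mathbb E\sin(X_jt).$$
Integration against $k_r/\pi$ turns $\sin(X_jt)$ into $\operatorname{sign}(X_j)r^{|X_j|}$. Dropping the negative terms and letting $z\uparrow1$ gives
$$-\frac1\pi\int_0^\pi\mu\,k_r\,dt\le-\log(1-r).$$
With (9) and (11), we obtain
$$Q(r)\le\frac{1+r}{1-r}. \tag{12}$$

Next put $\psi=t/2+\pi/2-\alpha$, which is positive by (9). Let $r\uparrow1$ in (11), so that the kernel becomes $\cot(t/2)$. Using $\alpha\le Nt/2$ on $[0,1/T]$, we get
$$\pi\log h\le\pi\log T+O(1)-\int_{1/T}^\pi\psi(t)\cot(t/2)\,dt.$$
Since $h\ge T$, it follows that $\int_{1/T}^1\psi(t)\,dt/t=O(1)$.

On the circle,
$$\operatorname{Re}\Theta(e^{it})=-\cos(Tt+2\psi)\le-\cos Tt+2\min(\psi,1).$$
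The Poisson integral of $\cos Tt$ at $r$ is $r^T\ge0$. Hence, for $0<s\le1/2$,
$$\Theta(1-s)\le O(1)\int_0^\pi\min(\psi,1)\frac s{s^2+t^2}\,dt.$$
Integrate against $ds/s$ over $[T^{-1/2},T^{-1/4}]$. On this interval,
$$\int\frac{ds}{s^2+t^2}\le\min\Big(\sqrt T,\frac\pi{2t}\Big),$$
so the right side integrates to $O(1)$. The interval has measure $\frac14\log T$. Thus some $s$ in it satisfies $\Theta(1-s)\le O(1/\log T)$.

Taking $r=1-s$ in (10) and using (12) gives $h\le T(1+O(1/\log T))$. ∎

### 7.5 Proof of Theorem 3

Choose $\theta$ so that $h=1+\theta T>\tau$. Below, $B$ denotes constants depending only on $T$ and $\theta$. Asymptotic terms in $K$ may also depend on the gate, but not on the dimension, objective or buffer.

Assume $x^*=0$ and $f^*=0$. Put
$$p_k=x_k-g_k,\qquad \phi_k=f(x_k)-\tfrac12\|g_k\|^2,\qquad \rho_k=\rho(\|g_k\|),\qquad W_k=\sum_{j=0}^{T-1}\|g_{k-j}\|^2.$$
Every $1$-smooth convex function satisfies
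$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.$$
Applied to the iterates and to $x^*$, this gives
$$\phi_k-\phi_j\le\langle g_k,p_k-p_j\rangle,\qquad 0\le\phi_k\le\langle g_k,p_k\rangle. \tag{13}$$
For $k\ge1$, the update (4) becomes
$$p_k-p_{k-1}=-g_k-\sum_{j=1}^Tq_j\rho_{k-j}^2\,g_{k-j}. \tag{14}$$

**Step 1: Energy.** Let
$$\tilde g_k=\rho_kg_k,\qquad A_{k,m}=\sum_{j=0}^{m-1}\tilde g_{k-j},\qquad V_k=\frac1N\sum_{m=1}^T\|A_{k,m}\|^2.$$
Averaging $\|A_{k,m}\|^2-\|A_{k-1,m-1}\|^2$ over $m=1,\dots,N$ gives
$$\|\tilde g_k\|^2+2\sum_{j=1}^T\Big(1-\frac jN\Big)\langle\tilde g_k,\tilde g_{k-j}\rangle=V_k-V_{k-1}+\frac1N\|A_{k,N}\|^2.$$

The gate satisfies
$$|\rho(s)-\rho(s')|\,ss'\le\eta\,|\log(s/s')|\,ss'\le\tfrac\eta2(s^2+s'^2).$$
So $\rho_{k-j}^2\langle g_k,g_{k-j}\rangle$ differs from $\langle\tilde g_k,\tilde g_{k-j}\rangle$ by at most $\frac\eta2(\|g_k\|^2+\|g_{k-j}\|^2)$. For $E_k=\phi_k+\theta V_k$, equations (13) and (14) yield
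$$E_k-E_{k-1}\le-(1-\theta)\|g_k\|^2-\frac\theta N\|A_{k,N}\|^2+\eta\sum_{j=1}^T\big(\|g_k\|^2+\|g_{k-j}\|^2\big). \tag{15}$$
The last term can be omitted when $\rho_k=\dots=\rho_{k-T}=1$. Since $2\eta T=(1-\theta)/2$, summing (15) gives
$$\sum_{k=b}^{b'}W_k\le B\big[(\phi_b-\phi_{b'})_++W_b\big]\qquad(0\le b\le b'). \tag{16}$$

**Step 2: Distance.** Define
$$z_k=p_k-\sum_{i=0}^{T-1}\Big(\sum_{j=i+1}^Tq_j\Big)\rho_{k-i}^2\,g_{k-i}.$$
Since $\sum_jq_j=\theta T$, equation (14) gives $z_k=z_{k-1}-(1+\theta T\rho_k^2)g_k$. By (13),
$$\|z_k\|^2+2\phi_k\le\|z_{k-1}\|^2+BW_k. \tag{17}$$

Summing (17) and using (16) with $b=0$ gives $\sum_{k\ge0}(\phi_k+W_k)\le B$. For every $m\ge1$, some $b\le m$ therefore has $\phi_b+W_b\le B/m$. For this $b$, (16) and (17) give
$$\sum_{k\ge m}W_k\le\frac Bm,\qquad \sup_{k\ge m}\|z_k\|^2\le\|z_b\|^2+\frac Bm. \tag{18}$$

By (13), $\|p_k\|\le\|x_k\|$. The gate gives $\|x_{k+1}-p_k\|\le T\delta$ and $\|z_k-p_k\|\le T^2\delta$. Hence $\|z_b\|\le1+Bm\delta$. Taking $m=\lceil\delta^{-1/2}\rceil$, we conclude that
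$$\|z_k\|^2\le1+B\sqrt\delta\qquad(k\ge\lceil\delta^{-1/2}\rceil). \tag{19}$$

**Step 3: The sharp constant.** Let $k_0=\lceil\sqrt K\rceil$. By (18), for large $K$ we have $\rho_k=1$ for all $k\ge k_0-2T$. Put
$$v_k=g_k+\theta\sum_{j=1}^Tg_{k-j},\qquad y_k=\frac1h\Big(z_k+\theta\sum_{j=1}^Tz_{k-j}\Big).$$
For $k>k_0$ we have $y_k=y_{k-1}-v_k$, and
$$h(E_k-E_{k-1})\le-\|v_k\|^2,\qquad hE_k\le\langle v_k,y_k\rangle+e_k, \tag{20}$$
where $e_k=B\sum_{j=0}^{2T}\|g_{k-j}\|^2$.

The first inequality follows from (15) and Cauchy–Schwarz, because $v_k=(1-\theta)g_k+\theta A_{k,N}$ and $h=1-\theta+\theta N$. For the second, take $k-T\le i\le k$. The energy is nonincreasing on this range, so
$$\langle g_i,p_i\rangle\ge E_i-\theta V_i\ge E_k-\theta V_i.$$
Moreover, $y_k-p_i$ is a combination of $g_{k-2T},\dots,g_k$ with coefficients bounded by $B$. Summing over $i$ with the weights in $v_k$ proves (20).

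Up to $e_k$, these are the inequalities of the proximal point method, whose tight bound is due to [18]. We redo that argument with the error term. Let $m=K-k_0$, and for $0\le i\le m$ define
$$\alpha_i=\frac i{2m-i},\qquad \beta_i=\frac{m-i}{(2m-i)^2},\qquad \Phi_i=\alpha_i\,hE_{k_0+i}+\beta_i\|y_{k_0+i}\|^2.$$
With $k=k_0+i$ and $i\ge1$, the inequalities (20) give
$$\begin{aligned}\Phi_i-\Phi_{i-1}&\le-\alpha_{i-1}\|v_k\|^2+(\alpha_i-\alpha_{i-1})(\langle v_k,y_k\rangle+e_k)+\beta_i\|y_k\|^2-\beta_{i-1}\|y_k+v_k\|^2\\&=-(\alpha_{i-1}+\beta_{i-1})\Big\|v_k-\frac{y_k}{2m-i}\Big\|^2+(\alpha_i-\alpha_{i-1})e_k.\end{aligned}$$
Here $\alpha_i-\alpha_{i-1}\le2/m$, $\Phi_0=\|y_{k_0}\|^2/(4m)$ and $\Phi_m=hE_K$. By (18), $\sum_{k>k_0}e_k=O(K^{-1/2})$. The point $y_{k_0}$ is a convex combination of points satisfying (19). Therefore
$$E_K\le\frac{1+B\sqrt\delta+o(1)}{4hK}. \tag{21}$$

**Step 4: The last gradient.** Since $f(x_K)\le E_K+\frac12\|g_K\|^2$, it remains to show that $\|g_K\|^2=o(1/K)$. We use Widman's hole-filling trick from elliptic regularity.

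Let $\Sigma(s)=\sum_{k=K-s}^KW_k$, and take an integer $1\le s\le K/4$. For $K-2s\le b<K-s$, put $X=\sum_{k=b}^KW_k$. By (13), (14) and Cauchy–Schwarz,
$$\phi_b-\phi_K\le\|g_b\|\,\|p_b-p_K\|\le B\sqrt{sW_bX}.$$
Together with (16), this gives $\Sigma(s)\le X\le BsW_b$. Averaging over the $s$ choices of $b$ gives $\Sigma(s)\le B(\Sigma(2s)-\Sigma(s))$, that is,
$$\Sigma(s)\le\frac B{B+1}\Sigma(2s).$$
Iterate from $s=1$ up to the largest power of two not exceeding $K/2$. At that scale, (18) bounds $\Sigma$ by $O(1/K)$. The number of iterations tends to infinity with $K$, so $\|g_K\|^2\le\Sigma(1)=o(1/K)$.

Finally, choose $\delta$ so that $(1+B\sqrt\delta)\tau<h$ in (21). Then $f(x_K)\le1/(4\tau K)$ for all sufficiently large $K$. ∎
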